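# Recruiting Unknown Crowdsource Vehicles from Update Times Alone: Polylogarithmic Regret under Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company that keeps a high-definition map fresh by crowdsourcing must decide which passing vehicles are worth their cost. Existing optimal policies need the arrival rate, operational cost and sensing capability of every vehicle type. We show that she can dispense with this knowledge at a polylogarithmic price. We consider one location in continuous time, with stationary Poisson traffic whose rate and joint distribution of costs and capabilities are arbitrary and unknown. The objective is the operational cost plus a known age loss $t^k$, where $k\ge1$. We give a policy that observes only the times of its own map updates. Its regret over $n$ updates is at most the cost of $O(\log^{k+3}n)$ optimal update cycles, with a constant that depends only on $k$. Conversely, every policy that observes only recruited vehicles has regret $\Omega(\log^k n)$ on some two-type fleet. Continuous time is essential: in the slotted model, the worst-case regret is $\Omega(\sqrt n)$ even with one type.

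## I. Introduction

The dynamic layer of a high-definition (HD) map loses its value within minutes, so map companies buy observations from passing vehicles. These vehicles arrive at random and differ in cost and in sensor reliability. Ye, Luo, Liu and Huang [1] modeled the resulting tradeoff between age of information (AoI) and recruitment cost. For two known types in slotted time, they showed that age thresholds are optimal. They left continuous time and general distributions as future work.

Their thresholds depend on the traffic, sometimes in unexpected directions, and traffic forecasts are accurate only for a short time. For this reason, [1] concentrates on recomputing the policy quickly. A prior question is how much the company needs to know about the traffic at all.

Learning the traffic looks expensive for three reasons. The unknown is a whole distribution, and the optimal policy has a separate threshold for each of possibly infinitely many types. Vehicles that are not recruited are never seen. Finally, a frequent type makes the problem ill-conditioned, because an offer slightly below its cost misses all of its vehicles.

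We prove that learning is nevertheless almost free. Our results for one location, stationary Poisson traffic and the loss $t^k$ are as follows.

- *Optimal policy for any fleet:* One increasing price curve is optimal, and it solves a scalar differential equation (Theorem 1).
- *Learning from update times alone:* A policy with no information about the fleet has regret $O(\log^{k+3}n)$ over $n$ updates (Theorem 2, the main result). It needs no bound on the number of types, the costs or the rates, and no gap or density condition.
- *Limits of learning:* Worst-case regret $\Omega(\log^k n)$ is unavoidable when only recruited vehicles are observed (Theorem 3). For the quadratic loss of [1], the minimax regret thus lies between $\log^2n$ and $\log^5n$. In the slotted model of [1], it is at least of order $\sqrt n$ (Proposition 1).

The main idea is to maintain an upper confidence bound on the *speed* at which the optimal price rises. A curve that rises slightly too fast reaches every price at least as often as the optimal curve, so it collects the data it needs. Its excess cost is only quadratic in the error, up to logarithms.

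## II. Related Works

We discuss two areas: recruitment for freshness and learning with unknown statistics.

In the first area, Wang and Duan [3] control AoI by dynamic pricing. The journal version [2] of [1] allows any finite number of types with known parameters. Saurav and Vaze [4] solve the Poisson problem with one fixed update cost. Theorem 1 follows the classical approach to Poisson offers, in which a reservation price solves a differential equation [5].

In the second area, the closest work is by Tang *et al.* [6]. They learn the scalar waiting threshold of an AoI sampler with bounded delays, and obtain matching logarithmic bounds. We use their way of counting regret by update cycles. Ankirchner and Thiel [7] obtain logarithmic regret for learning one threshold in a Poisson stopping problem with an unknown intensity. Other AoI learning models appear in [8], [9]. We learn an entire curve from censored data, uniformly over all fleets, and we know of no earlier polylogarithmic bound for this problem.

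We borrow three standard tools: the Nelson–Aalen estimator [10], confidence bounds refreshed in doubling epochs [11], and the van Trees inequality [13].

## III. System Model

We describe the crowdsourcing process in Section III-A, the cost in Section III-B and the learning problem in Section III-C.

### A. Overview of the crowdsourcing process

The company monitors one place of interest in continuous time. A vehicle's type is a pair $(c,r)$, where $c\ge0$ is his operational cost and $r\in(0,1]$ is his sensing capability.

**Assumption 1.** Vehicles arrive as a time-homogeneous Poisson process marked by their types. Its intensity measure $M$, called the *fleet*, is finite and nonzero.

The workflow has three stages.

- In stage 1, the company announces a set of types. She may change it at any instant.
- In stage 2, a passing vehicle whose type is in the set senses the place. His data are qualified with probability $r$, independently of everything else.
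- In stage 3, she reimburses $c$. If the data are qualified, she updates the map and its age drops to zero.

The initial age is zero. A *policy* chooses the announced set from private randomness and the past times, types and outcomes of recruited vehicles.

As in [1], the *cost-effectiveness* of a type is $\eta=c/r$.

**Definition 1.** A *price curve* is an increasing bijection $\pi$ of $[0,\infty)$. At age $t$, it recruits exactly the types with $\eta\le\pi(t)$.

A price curve can also be used when types are private. The company offers the reward $\pi(t)$ for qualified data, and a risk-neutral vehicle that passes once participates when $r\pi(t)\ge c$. In that case our guarantees concern the social cost, which is the AoI loss plus the operational costs. They do not bound the rewards paid.

### B. Company's cost function

At age $t$, loss accrues at rate $f(t)=t^k$ for a known real $k\ge1$. Any weight on the loss is absorbed into the unit of money. Let $F(t)=\int_0^tf$.

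A *cycle* is the period between consecutive updates. Cycle $i$ has length $T_i$. Its cost $K_i$ is $F(T_i)$ plus the operational costs incurred during it. Define

$$\Lambda(x)=\int r\,\mathbf 1\{\eta\le x\}\,dM,\qquad \Psi(x)=\int (rx-c)^+dM=\int_0^x\Lambda .$$

At price $x$, updates occur at rate $\Lambda(x)$ and operational costs accrue at rate $x\Lambda(x)-\Psi(x)$. The function $\Lambda$ is bounded, nondecreasing and right-continuous.

### C. Problem formulation

Let $g$ be the minimum long-run average cost when $M$ is known. The *regret* over $n$ updates is

$$\mathrm{Reg}_n=\mathbb E\sum_{i=1}^n(K_i-gT_i).$$

It is infinite if a cycle can last forever. The expected cost of one optimal cycle is $g^{1+1/k}$ up to a factor depending only on $k$, so this is the natural unit of regret.

Throughout, $C$ denotes a positive constant that depends only on $k$ and may change from line to line.

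## IV. Main Results

Section IV-A solves the problem for a known fleet. Section IV-B gives the learning algorithm, and Section IV-C gives the lower bounds. All proofs are in the appendices.

### A. Characterization of the optimality

**Theorem 1.** *Under Assumption 1, $g>0$, and there is an optimal price curve $h$ with*

$$h'(t)=g-f(t)+\Psi(h(t))>0,\qquad h(0)=0. \tag{1}$$

*Its cycle length $T^\ast$ satisfies*

$$h'(t)=\mathbb E[f(T^\ast)-f(t)\mid T^\ast>t]. \tag{2}$$

Thus types enter in order of cost-effectiveness. Unlike in the slotted model, none is dropped later.

**Insight 1.** Equation (2) contains no costs, capabilities or arrival rates. The optimal curve is determined by the distribution of its own update intervals.

### B. Upper-speed-bound algorithm

We describe a curve by its slope as a function of the price. A *speed* is a positive Borel function $u$ for which

$$t_u(x)=\int_0^x\frac{dy}{u(y)}$$

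is finite. The associated curve reaches price $x$ at age $t_u(x)$. The optimal curve reaches price $x$ at age $s(x)=h^{-1}(x)$, and its speed is $v=h'\circ s$. Equation (1) becomes

$$v+f(s)=g+\Psi. \tag{3}$$

The *closing price* $X$ of a cycle is the price when the cycle ends. The company can compute it from the cycle length. Under speed $u$,

$$\Pr(X>x)=e^{-\ell_u(x)},\qquad \ell_u(x)=\int_0^x\frac{\Lambda(y)}{u(y)}\,dy. \tag{4}$$

For a time scale $m>0$, our starting curve and its speed are

$$\pi_0(t)=m\big((t+m)^k-m^k\big),\qquad V(x)=km\,(m^k+x/m)^{1-1/k}.$$

**Definition 2.** A speed $u$ is *safe* if $v\le u\le V$.

Fix $n\ge3$, and set

$$L=\ln n,\qquad N_0=\lceil320(k+5)L\rceil,\qquad m_0=2k3^k.$$

Rescaling time by a factor $\tau$ and money by $\tau^{k+1}$ preserves $f$. The next three lemmas use units in which $g=1$, and they assume

$$m_0\le m\le128km_0. \tag{5}$$

The algorithm will secure (5) with high probability without knowing $g$.

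*1) Estimation.* Run $N$ cycles at speed $u$, where $N_0\le N\le n$. Let $X_1,\dots,X_N$ be the closing prices, and let $\bar x$ be the $N_0$-th largest. For $x\le\bar x$, define

$$R(x)=\#\{i:X_i\ge x\},\qquad \hat\Psi(x)=\sum_{X_i\le x}\frac{u(X_i)}{R(X_i)},\qquad \hat b(x)=V(x)\sqrt{\frac{N_0}{R(x)}}. \tag{6}$$

**Lemma 1.** *If $u\le V$, then with probability at least $1-4n^{-k-4}$, everywhere on $[0,\bar x]$,*

$$\tfrac12Ne^{-\ell_u}\le R\le2Ne^{-\ell_u}\qquad\text{and}\qquad|\hat\Psi-\Psi|\le\hat b/2 .$$

*2) Stability.* An approximate solution of (3) that is no faster than a safe speed must be close to $v$. The constant does not deteriorate when $v$ is tiny, as happens when some type is very frequent.

**Lemma 2.** *There is $B\ge1$, depending only on $k$, with the following property. Let $u$ be safe, let $b=\varepsilon Ve^{\ell_u/2}$ with $\varepsilon>0$, and let $b(\bar x)\ge V(\bar x)$. Suppose that a number $\gamma$ and a speed $w\le u$ satisfy*

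$$|w+f(t_w)-\gamma-\Psi|\le b\quad\text{on }[0,\bar x].$$

*Then $|w-v|\le Bb$ on $[0,\bar x]$.*

*3) Cost of an error.* Excess speed has only a second-order cost.

**Lemma 3.** *One cycle at a safe speed $u$ has expected regret at most $C$. If also $u-v\le\varepsilon Ve^{\ell_u/2}$ everywhere, with $\varepsilon\ge n^{-1/2}$, then its expected regret is at most $C\varepsilon^2L^{k+1}$.*

**Algorithm 1: Upper-speed-bound algorithm.** The inputs are $k$ and $n$. The algorithm stops once $n$ cycles are complete.

1. Run $N_0$ pilot cycles with the curve $t^{k+1}$. Set $m$ to $16km_0$ times their median length, and set $u=V$.
2. For epochs $j=0,1,2,\dots$:
   - (a) Run $N_j=2^jN_0$ cycles at speed $u$, and compute (6) from them.
   - (b) Find a number $\gamma$ and a speed $w\le u$ with $|w+f(t_w)-\gamma-\hat\Psi|\le\hat b$ on $[0,\bar x]$.
   - (c) If such a pair is found, replace $u$ by $\min\{u,\,w+5B\hat b\}$ on $[0,\bar x]$.

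Any measurable choice is allowed in step (b). The only observations used are the cycle lengths.

**Theorem 2.** *For every $k\ge1$, every fleet satisfying Assumption 1 and every $n\ge3$, Algorithm 1 satisfies*

$$\mathrm{Reg}_n\le C\,g^{1+1/k}\ln^{k+3}n$$

*and*

$$\frac{\mathbb E\sum_{i\le n}K_i}{\mathbb E\sum_{i\le n}T_i}\le\Big(1+\frac{C\ln^{k+3}n}{n}\Big)g .$$

If $n$ is unknown, restarting with horizons $4,16,256,\dots$ preserves the regret bound, because each cycle has nonnegative expected regret.

**Insight 2.** An uncertain company should raise her price slightly too fast, and slow down as evidence accumulates. She needs no separate exploration after the pilot.

### C. Limits of learning

The exponent in Theorem 2 must grow with $k$.

**Theorem 3.** *Let $k\ge1$, and let $n$ be large enough in terms of $k$. For every policy that observes only recruited vehicles, there is a two-type fleet, depending on $n$, on which*

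$$\mathrm{Reg}_n\ge g^{1+1/k}\ln^kn\,/\,C .$$

The hard fleet has a free type and an expensive backup type. The backup is rarely needed, so its rate is learned slowly. It is needed at high ages, where mistakes are costly.

No analogue of Theorem 2 holds with time slots.

**Proposition 1.** *Consider the slotted model of [1] with equal weights and one type, with $r=1$, $c=6$ and unknown arrival probability $p$. Measure regret over $n$ cycles against the optimal slotted policy. For large $n$, every policy that observes only recruited vehicles has regret at least $\sqrt n/C$ for some $p\in[1/4,3/4]$.*

**Insight 3.** With slots, the company must resolve near-ties between neighboring thresholds, and mistakes have a first-order cost. A continuously rising price removes such ties for every fleet.

## V. Conclusion and Future Work

We determined the minimax regret of recruiting from an unknown stationary Poisson fleet under the loss $t^k$, up to a factor $\log^3n$. The upper bound needs nothing but the map's own update times.

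The guarantee is statistical. Our constants are large, we have not bounded the running time of step (b), and we report no simulations. Other open problems are to close the logarithmic gap, to track drifting traffic, and to minimize the company's payout when types are private.

## Appendices: Proofs of Main Results

Identities involving derivatives of absolutely continuous functions are understood almost everywhere.

### A. Proof of Theorem 1

*Construction.* Let $h_\gamma$ solve $h'=\gamma-f+\Psi(h)$ with $h(0)=0$. Since $\Psi$ is Lipschitz, the solution is global, and $h_\gamma(t)$ and $h_\gamma'(t)$ are continuous in $\gamma$. Put $G_\gamma(t)=\exp(-\int_0^t\Lambda(h_\gamma))$. From $h_\gamma''=\Lambda(h_\gamma)h_\gamma'-f'$ we get

$$G_\gamma(t)h_\gamma'(t)=\gamma-\int_0^tf'G_\gamma. \tag{7}$$

The right side is strictly decreasing. The set $\Gamma=\{\gamma:h_\gamma'\ge0\text{ everywhere}\}$ is closed, and by (7) each $\gamma\in\Gamma$ is positive and has $h'_\gamma>0$.

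We have $\gamma\in\Gamma$ whenever there are $t_1$ and $\nu>0$ with

$$\Lambda(h_\gamma(t_1))\ge\nu,\qquad h_\gamma'(t_1)>\int_0^\infty f'(t_1+y)e^{-\nu y}dy. \tag{8}$$

Indeed, $G_\gamma(t_1+y)\le G_\gamma(t_1)e^{-\nu y}$ up to the first zero of $h'_\gamma$, so (7) excludes such a zero. Every large $\gamma$ satisfies (8) with $t_1=1$. Hence $\Gamma$ has a minimum. Call it $g$ for now, and write $h=h_g$ and $G=G_g$.

By (7), $\int_0^\infty f'G\le g$, so $\nu=\Lambda(h(t_0))>0$ for some $t_0$. If the inequality were strict, (7) would make $h'$ grow exponentially. The second condition in (8) would then hold at some $t_1>t_0$. Since $h(t_1)>h(t_0)$, both conditions would hold for a slightly smaller $\gamma$, a contradiction. Therefore

$$h'(t)=\int_0^\infty f'(t+y)\frac{G(t+y)}{G(t)}\,dy. \tag{9}$$

In particular $h'\ge f'/\sup\Lambda$, so $h$ is a price curve. Its cycle length has survival function $G$, and (9) is (2).

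Taking $t=0$ gives $\mathbb E(T^\ast)^k=g$. The hazard rate of $T^\ast$ is nondecreasing, so its residual life at any age is stochastically at most $T^\ast$. By Minkowski's inequality,

$$h'(t)\le(t+g^{1/k})^k-t^k. \tag{10}$$

*Optimality.* Under any policy, consider the accumulated cost, plus $h$ of the current age, minus $g$ times the elapsed time. At age $t$ with announced set $A$, (1) shows that this process has drift

$$D=\Psi(h(t))-\int_A(rh(t)-c)\,dM\ \ge0. \tag{11}$$

For the curve $h$ we have $D=0$, so its expected cost up to time $H$ is at most $gH$.

For any policy, that cost is at least $gH-\mathbb Eh(\text{age at }H)$. By (10), $h-\varepsilon F$ is bounded above for each $\varepsilon>0$. Also, $F(\text{age at }H)$ is at most the accumulated cost. The long-run average cost is thus at least $g/(1+\varepsilon)$ for every $\varepsilon$, so $g$ is the optimum. ∎

Stopping the same process at the end of a cycle gives, for every policy,

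$$\mathbb E[K-gT]\ge\mathbb E\int_0^TD\,dt\ge0. \tag{12}$$

Indeed, if $\mathbb EF(T)<\infty$, then $h(t)\Pr(T>t)\to0$ and the first inequality is an equality. Otherwise the left side is infinite.

### B. Preliminaries for the upper bound

In Appendices B–F we take $g=1$. Write $\lambda=\Lambda\circ h$ and $\omega=h'/f'$.

**Lemma 4.**

*(a) We have $1-f(t)\le h'(t)\le k(1+t)^{k-1}$, and so $h(t)\le(1+t)^k-1$.*

*(b) The function $\omega$ is nonincreasing, $\omega(1/2)\le3^{k-1}$, and*

$$1\le\lambda\omega-\omega',\qquad\lambda(t)\le\frac1{\omega(t)}+\frac{k-1}t .$$

*(c) We have $\Lambda(1/4)\le\lambda(1/2)\le4k$ and $\Lambda(3^k)\ge1/3$.*

*(d) If $m\ge m_0$, then $v\le V\le km^k(1+s)^{k-1}$ and $0\le V'\le(k-1)/m_0$.*

*Proof.* Part (a) follows from (1) and (10).

For (b), divide (9) by $f'(t)$. Both $f'(t+y)/f'(t)$ and $G(t+y)/G(t)$ are nonincreasing in $t$, hence so is $\omega$. The bound at $1/2$ follows from (a). Differentiation gives

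$$\omega'=\lambda\omega-1-(k-1)\omega/t,$$

which yields both inequalities. The second holds for every $t>0$ by right-continuity.

For (c), we have $h'\ge1/2$ on $[0,1/2]$. Thus $h(1/2)\ge1/4$, and (b) gives $\lambda(1/2)\le2k+2(k-1)$. Markov's inequality gives $e^{-2\lambda(2)}\le\Pr(T^\ast>2)\le1/2$. Hence $\lambda(2)\ge1/3$, and $h(2)\le3^k$ by (a).

For (d), if $s\le1$, then $v\le k2^{k-1}\le km^k\le V$. If $s\ge1$, then $x=\int_0^s\omega f'\ge\omega(s)s^k$ and $\omega(s)\le m$. Therefore

$$v=k\omega(s)s^{k-1}\le k\,\omega(s)^{1/k}x^{1-1/k}\le V.$$

The upper bound on $V$ follows from $m^k+x/m\le m^k(1+x)\le m^k(1+s)^k$. Finally, $V'=(k-1)(m^k+x/m)^{-1/k}$. ∎

### C. Proof of Lemma 1

Write $\ell=\ell_u$ and $S=e^{-\ell}$. The variables $U_i=S(X_i)$ are independent and uniform. Since $S$ decreases strictly once it is below one, almost surely $R(x)=\#\{i:U_i\le S(x)\}$ for all $x$.

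By Chernoff's bound, outside an event of probability $2Ne^{-N_0/192}$,

$$\big|\#\{i:U_i\le j/N\}-j\big|\le j/4\quad\text{for all integers }j\in[N_0/4,N].$$

Assume this, and fix $x\le\bar x$. Since $R(x)\ge N_0$, we must have $NS(x)>\lceil N_0/4\rceil$. Applying the display to the floor and ceiling of $NS(x)$ gives $NS(x)/2\le R(x)\le2NS(x)$.

The process $\mathcal M(x)=\#\{i:X_i\le x\}-\int_0^xR\,d\ell$ is a martingale in $x$, with predictable variation $\int_0^xR\,d\ell$. Define

$$Z(x)=\int_0^x\frac{u}{VR}\,\mathbf 1\{R\ge NS/2\}\,d\mathcal M .$$

Let $x_j$ be the largest point with $NS(x_j)=j$. On $[0,x_j]$, the jumps of $Z$ are at most $2/j$. Its predictable variation there is at most $\int_0^{x_j}2e^{\ell}d\ell/N\le2/j$.

We use the martingale Bernstein inequality [12]: if a martingale starts at zero and its jumps and predictable variation are bounded by $a$, then

$$\Pr(\sup|Z|\ge z)\le2\exp\Big(-\frac{z^2}{2a(1+z)}\Big).$$

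Take $a=2/j$ and $z=\frac18\sqrt{N_0/j}\le\frac14$. Outside an event of probability $2Ne^{-N_0/320}$, we get $\sup_{[0,x_j]}|Z|\le\frac18\sqrt{N_0/j}$ for all integers $j\in[N_0/4,N]$.

For $x\le\bar x$, take $j=\lfloor NS(x)\rfloor$, so that $x\le x_j$ and $j\ge R(x)/4$. Since $u\,d\ell=d\Psi$, we have $\hat\Psi(x)-\Psi(x)=\int_0^xV\,dZ$. As $V$ is nondecreasing, integration by parts gives

$$|\hat\Psi(x)-\Psi(x)|\le2V(x)\sup_{[0,x]}|Z|\le\hat b(x)/2.$$

The two exceptional probabilities sum to at most $4n^{-k-4}$. ∎

### D. Proof of Lemma 2

We show that a large error would grow at least as fast as the tolerance $b$, and would eventually violate the speed limit. Here $\omega$ stands for $\omega(s(x))$.

*Growth of the tolerance.* If $s\ge m_0$, then Lemma 4 gives

$$\frac\Lambda2+V'\le\frac1{2\omega}+\frac{3k}{2m_0}\le\frac3{4\omega}.$$

For smaller $s$, the left side is at most $3/(4\omega)+2k+1$. This follows from Lemma 4(c) when $s\le1/2$, and from Lemma 4(b) otherwise. Since $1/V\le1/u\le1/v=s'$,

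$$\frac{b'}b=\frac{V'}V+\frac\Lambda{2u}\le\frac3{4\omega u}+\chi,\qquad\chi=(2k+1)\,s'\,\mathbf 1\{s<m_0\}. \tag{13}$$

The number $B_0=5\exp(\int_0^\infty\chi)$ depends only on $k$.

*Growth of the error.* Put $q=\gamma-1+f(s)-f(t_w)$. By (3) and the hypothesis,

$$|w-v-q|\le b. \tag{14}$$

Moreover,

$$q'=\frac{f'(s)}v-\frac{f'(t_w)}w=\frac{f'(s)-f'(t_w)}w+\frac{w-v}{\omega w}. \tag{15}$$

Call a point *aligned* if $q\cdot(s-t_w)\ge0$ there. We claim that $|q|\le B_0b$ at every aligned point of $[0,\bar x]$.

Suppose that $q>B_0b$ at an aligned point $x_1$. Consider the maximal interval in $[x_1,\bar x]$ that starts at $x_1$ and on which $q>4b$. There, (14) gives $w-v\ge3q/4>0$. Hence $s-t_w$ increases and stays nonnegative.

Since $f'$ is nondecreasing and $w\le u$, (15) gives $q'\ge3q/(4\omega u)$. By (13), $(\ln(q/b))'\ge-\chi$, so $q/b\ge5$ throughout the interval. By continuity, the interval contains $\bar x$. At that point $w-v\ge3b\ge3V$, which contradicts $0<v,w\le V$.

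If instead $q<-B_0b$ at an aligned point, then $v-w\ge3|q|/4$ while $q<-4b$, and $t_w-s$ stays nonnegative. Equation (15) gives $|q|'\ge3|q|/(4\omega u)$, and we reach the same contradiction. This proves the claim.

The point $0$ is aligned, so $|\gamma-1|\le B_0b(0)$. At a point that is not aligned, $q$ and $f(s)-f(t_w)$ have opposite signs, so $|q|\le|\gamma-1|$. Since $b$ is nondecreasing, $|q|\le B_0b$ on all of $[0,\bar x]$. By (14), we may take $B=B_0+1$. ∎

### E. Proof of Lemma 3

Write $t=t_u$, $\ell=\ell_u$ and $S=e^{-\ell}$. Let $d=s-t$ be the time by which the curve is ahead of the optimal curve. Then $d(0)=0$ and $d'=(1-v/u)s'\ge0$.

By (3) and Lemma 4(d),

$$s^k\le1+\Psi\le1+V\ell\le1+C(1+s)^{k-1}\ell.$$

Hence

$$s\le C(1+\ell). \tag{16}$$

Thus $S$ decays exponentially in $s$. This makes the integrals below converge absolutely and their boundary terms vanish.

*Step 1: the regret is quadratic in $d$.* Let $\rho$ be the expected regret of the cycle. Using $\int Sx\Lambda t'\,dx=\mathbb EX=\int S\,dx$, equation (3) and $vs'=1$, we get

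$$\rho=\int_0^\infty S\,[f(t)-1+x\Lambda-\Psi]\,t'\,dx=\int_0^\infty S\,[(f(t)-f(s))t'+vd']\,dx .$$

Define $Q=\int_t^s(f(s)-f(y))\,dy$. Since $v'=\Lambda-f'(s)s'$,

$$Q'=(f(t)-f(s))t'+f'(s)s'd,$$

$$(Svd)'=S\,[vd'-f'(s)s'd+\Lambda d\,(1-v/u)].$$

The last term in the bracket is nonnegative. The integrand of $\rho$ is therefore at most $SQ'+(Svd)'$, and

$$\rho\le\mathbb EQ(X),\qquad Q\le\min\{s^{k+1},\ \tfrac12f'(s)d^2\}. \tag{17}$$

The variable $\ell(X)$ is exponential with mean one. So (16) and (17) give $\rho\le C$.

*Step 2: bounding $d$.* Now assume $u-v\le\varepsilon Ve^{\ell/2}$. Where $s\le1/2$, we have $u\ge v\ge1/2$ and $V\le C$, so $\sqrt S\,d'\le C\varepsilon s'$.

Where $s\ge1/2$, Lemma 4(d) gives $V\le C_1f'(s)$ for a constant $C_1\ge1$. Put $a=C_1\varepsilon e^{\ell/2}\ge\varepsilon$, and again write $\omega$ for $\omega(s(x))$. Then $v/u\ge\omega/(\omega+a)$, so

$$\sqrt S\,d'\le C_1\varepsilon\,\frac{s'}{\omega+a},\qquad \ell'\ge\frac{\Lambda\omega s'}{\omega+a}.$$

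Lemma 4(b) gives $s'\le\Lambda\omega s'-d\omega/dx$ and $d\omega/dx\le0$. Consequently,

$$\frac{s'}{\omega+a}\le\ell'-\frac{d}{dx}\ln(\omega+\varepsilon).$$

Choose $x_1$ with $\ell(x_1)=L$. We have $d(\min\{X,x_1\})=\int_0^{x_1}\mathbf 1\{X>x\}\,d'\,dx$. Minkowski's integral inequality now gives

$$\|d(\min\{X,x_1\})\|_2\le\int_0^{x_1}\sqrt S\,d'\,dx\le C\varepsilon\Big(1+L+\ln\big(1+3^{k-1}/\varepsilon\big)\Big)\le C\varepsilon L.$$

On $\{X\le x_1\}$, (16) gives $f'(s(X))\le CL^{k-1}$. This event thus contributes at most $C\varepsilon^2L^{k+1}$ to (17). Its complement contributes at most

$$C\int_L^\infty(1+y)^{k+1}e^{-y}dy\le CL^{k+1}/n\le C\varepsilon^2L^{k+1}.\qquad∎$$

### F. Proof of Theorem 2

The pilot curve and all conditions in the algorithm are invariant under the rescaling of units, so we may take $g=1$.

*The pilot.* By Lemma 4(c), a pilot cycle has hazard rate at most $4k$ before age $1/2$, and at least $1/3$ after age $3$. Under any price curve, the expected operational cost of a cycle is at most the expected closing price. Each pilot cycle therefore has expected cost at most $C$.

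Each of the events $T<1/(16k)$ and $T>8$ has probability at most $1/4$. By Hoeffding's inequality, (5) fails with probability at most $2e^{-N_0/8}$. When (5) holds, the initial speed $V$ is safe. The pilot and epoch $0$ then contribute at most $CN_0$ to the regret.

*One epoch.* Suppose that (5) holds, that epoch $j$ uses a safe speed $u$, and that its data satisfy Lemma 1. By (3), the pair $(1,v)$ meets the condition in step (b) with slack $\hat b/2$.

This slack also ensures that a measurable choice exists. Since $v$ is continuous and positive, one can take the first feasible pair in an enumeration of the pairs $(\gamma,\min\{u,p\})$, with $\gamma$ rational and $p$ a positive rational step function.

Put $b=3\sqrt{N_0/N_j}\,Ve^{\ell_u/2}$. Lemma 1 gives $\frac32\hat b\le b\le5\hat b$ on $[0,\bar x]$, and $\hat b(\bar x)=V(\bar x)$ almost surely. The chosen pair therefore satisfies the hypothesis of Lemma 2, so $|w-v|\le5B\hat b$.

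It follows that the new speed $\tilde u$ is safe, and that $\tilde u-v\le10Bb$ on $[0,\bar x]$. Beyond $\bar x$ we have $\tilde u-v\le V\le b$, because $b/V$ is nondecreasing.

Since $\tilde u\le u$, we have $\ell_u\le\ell_{\tilde u}$. Lemma 3 therefore applies to $\tilde u$ with $\varepsilon=30B\sqrt{N_0/N_j}$. Given the past, epoch $j+1$ has expected regret at most

$$2N_j\cdot C\,\frac{N_0}{N_j}\,L^{k+1}\le CL^{k+2}.$$

There are at most $CL$ epochs. The cycles not preceded by a failure of (5) or of Lemma 1 thus contribute at most $CL^{k+3}$.

*Failures.* The probability of any failure is at most $Cn^{-k-3}$. Even after a failure, step (c) keeps $V/\sqrt n\le u\le V$. The price at age $t$ then lies between $m(t/\sqrt n)^k$ and $(t+m)^{k+1}$.

So the hazard rate is at least $1/3$ after age $3\sqrt n\,m^{-1/k}$. Given the past, each cycle has expected cost at most $C\big(\sqrt n\,(m+1/m)\big)^{k+1}$.

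The pilot median is below $y\le1/(16k)$ with probability at most $(16ky)^{N_0/2}$. It is above $y\ge8$ with probability at most $(4e^{-(y-3)/3})^{N_0/2}$. Hence $\mathbb E(m+1/m)^{2k+2}\le C$. By Cauchy–Schwarz, the cycles after a failure contribute at most

$$Cn\cdot n^{(k+1)/2}\cdot n^{-(k+3)/2}=C.$$

This proves the regret bound.

Finally, in the pilot and whenever (5) holds, the price stays below $1/4$ until age $1/C$. Lemma 4(c) then gives $\mathbb E\sum_{i\le n}T_i\ge n/C$, which proves the second assertion. ∎

### G. Proof of Theorem 3

Put $a=\frac12\ln n$. For $\theta\in[1,2]$, consider a fleet with a free type $(0,1)$ of rate $1$ and a backup type $(a^k,1)$ of rate $\theta$. Write $g_\theta$ and $h_\theta$ for the objects in Theorem 1. Let $s_\theta=h_\theta^{-1}(a^k)$ be the age at which the backup enters.

The optimal hazard rate lies in $[1,3]$. By (9) and (10),

$$1/C\le g_\theta\le C,\qquad h_\theta'\ge f'/3,\qquad h_\theta(t)\le C(1+t)^k .$$

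*Step 1: the threshold identifies $\theta$.* Let $\xi$ be exponential with mean one, and put $\Phi(s,\theta)=\mathbb Ef(s+\xi/(1+\theta))$. Comparing (1) and (2) at $s_\theta$ gives

$$\Phi(s_\theta,\theta)=a^k+g_\theta. \tag{18}$$

By Minkowski's inequality, $|s_\theta-a|\le C_2$ for a constant $C_2$. In this range, for large $n$,

$$0\le\partial_s\Phi\le Ca^{k-1},\qquad-\partial_\theta\Phi\ge a^{k-1}/C.$$

Let $\theta<\theta'$, and run the curve $h_{\theta'}$ on fleet $\theta$. The drift calculation behind (11), now with $h_{\theta'}$ and $g_{\theta'}$, gives

$$(g_\theta-g_{\theta'})\,\mathbb ET\le\mathbb E[K-g_{\theta'}T]=(\theta'-\theta)\,\mathbb E\int_0^T(h_{\theta'}-a^k)^+dt.$$

The last expectation is at most $C\int_{a-C_2}^\infty(1+t)^ke^{-t}dt$, which tends to zero as $n$ grows. Also $\mathbb ET\ge1/3$. Combining this with (18) and the derivative bounds gives, for large $n$,

$$s_{\theta'}-s_\theta\ge(\theta'-\theta)/C.$$

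Hence there is a $C$-Lipschitz function $\psi$ on $\mathbb R$ with $\psi(s_\theta)=\theta$ for all $\theta$.

*Step 2: regret bounds the estimation error.* We may assume that the policy has finite regret for every $\theta$. Since $r=1$, it observes nothing during a cycle until the cycle ends. Given the past and its private randomness, it therefore fixes sets $A_0$ and $A_1$ of ages at which it recruits the free and backup types.

Drop the index $\theta$. Let $G$ now denote the survival function of this cycle, and $\rho$ its conditional regret. Let $W$ be the symmetric difference of $A_1$ and $[s,\infty)$. We have $h\ge f/3$ and $|h(t)-a^k|\ge s^{k-1}|t-s|/3$. By (12),

$$C\rho\ge\int_{A_0^c}G(t)\,t^k\,dt+a^{k-1}\int_WG(t)\,|t-s|\,dt. \tag{19}$$

With $|\cdot|$ denoting Lebesgue measure for sets, define

$$\hat s=\max\big\{a-C_2,\ a+C_2-|A_1\cap[0,a+C_2]|\big\},\qquad\delta=|\hat s-s|\le2C_2.$$

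The set $W\cap[0,a+C_2]$ has measure at least $\delta$. Let $W'$ be its initial part of measure $\delta$. For $t\in W'$ we have $|A_1\cap[0,t]|\le4C_2$, so $G(t)\ge e^{-a}/C$. Also $\int_{W'}|t-s|\,dt\ge\delta^2/4$.

The estimator $\hat\theta=\psi(\hat s)$ is determined before the cycle starts. By (19), it satisfies

$$\rho\ge a^{k-1}e^{-a}(\hat\theta-\theta)^2/C. \tag{20}$$

*Step 3: regret bounds the information.* Let $Y=|A_1\cap[0,T]|$, whose conditional mean is $\int_{A_1}G$. By (19), ages below $s-1$ contribute at most $C\rho/a^{k-1}$ to this integral. Later ages contribute at most $G(s-1)$.

From $G'\le-G+G\mathbf 1_{A_0^c}$ we get

$$G(s-1)\le e^{1-s}+\int_0^{s-1}e^{t+1-s}\,G(t)\,\mathbf 1_{A_0^c}(t)\,dt.$$

The part $t\le1$ contributes at most $Ce^{-a}$. For $1\le t\le s$ we have $s/t\le1+s-t$, and hence $e^{t-s}\le C(t/s)^k$. By (19), the remaining part is at most $C\rho/a^k$. Altogether,

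$$\int_{A_1}G\le C\big(e^{-a}+\rho/a^{k-1}\big). \tag{21}$$

Let $\mathcal R=\sup_\theta\mathrm{Reg}_n/a^{k-1}$. The likelihood of the history before cycle $i$ is proportional to $\theta^J\exp(-\theta\sum_{j<i}Y_j)$, where $J$ counts backup updates. Its score $(J-\theta\sum_{j<i}Y_j)/\theta$ is a stopped martingale, with mean zero and variance $\mathbb E\sum_{j<i}Y_j/\theta$. By (21) and (12), the Fisher information satisfies

$$I_i(\theta)\le C(ie^{-a}+\mathcal R).$$

*Step 4: conclusion.* Give $\theta$ the prior density $2\sin^2(\pi\theta)$ on $[1,2]$, whose Fisher information is $4\pi^2$. The van Trees inequality [13] applies to a likelihood that is smooth in $\theta$ with mean-zero score, and a smooth prior that vanishes at the endpoints. It states that every estimator has Bayes mean squared error at least $1/(\mathbb EI_i(\theta)+4\pi^2)$.

Averaging (20) over the prior and summing over the cycles gives

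$$C\mathcal R\ge\sum_{i=1}^n\frac{e^{-a}}{1+\mathcal R+ie^{-a}}\ge\ln\frac{\sqrt n}{2+\mathcal R}.$$

Either $2+\mathcal R\ge n^{1/4}$ or $C\mathcal R\ge\frac14\ln n$. In both cases $\mathcal R\ge(\ln n)/C$ for large $n$. Since $g_\theta\le C$, the theorem follows. ∎

### H. Proof of Proposition 1

We drop the common weight $1/2$. In the model of [1], a slot at age $\delta\ge1$ then costs $\delta^2$ without recruitment. With recruitment, it costs $6p+(1-p)\delta^2$ in expectation, and the age resets to $1$ with probability $p$.

Let $g_i$ be the average cost of recruiting from age $i$ onward. Summing geometric series gives

$$g_1=6p+\frac{(1-p)(2-p)}{p^2},\qquad g_2=\frac{6p+(2-p)/p^2}{1+p},$$

and hence

$$g_1-g_2=\frac{(2p-1)(3p+2)}{1+p}.$$

Put $g=\min\{g_1,g_2\}$ and $H(1)=0$. For $\delta\ge2$, put

$$H(\delta)=\sum_{j\ge0}(1-p)^j\big[6p+(1-p)(\delta+j)^2-g\big].$$

Relative to $H$, recruiting is better exactly when $\delta^2+H(\delta+1)>6$. At $p=1/2$ we have $H(3)=12$, so this holds for all $\delta\ge2$ when $p$ is near $1/2$.

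At age $1$, the two actions have Bellman values $(g_1-g)/p$ and $(g_2-g)(1+1/p)$, whose minimum is zero. Thus $(g,H)$ solves the Bellman equation. As in (12), every cycle has nonnegative expected regret. A cycle that starts with the wrong action has expected regret at least $|g_1-g_2|$.

Take $p=\frac12\pm\varepsilon/\sqrt n$. These two instances require opposite actions at age $1$. The observations in $n$ cycles are a function of the policy's randomness and $n$ independent geometric variables, namely the numbers of recruitment attempts.

The Kullback–Leibler divergence between the two laws is therefore $O(\varepsilon^2)$. For a small constant $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. In each cycle, the two error probabilities then sum to at least $1/2$. Since $|g_1-g_2|\ge\varepsilon/\sqrt n$ in both instances, one of them has regret at least $\varepsilon\sqrt n/4$. ∎
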